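# How Complicated Must an Optimal Weighted Majority Vote Be Under Log Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted majority vote (WMV) is a standard way to merge the predictions of $p$ noisy labeling functions (LFs) over $k$ classes. An and Dasgupta [2026] showed, under mild conditions, that weights computed from LF accuracies and class frequencies alone are optimal under log loss on a measure zero set of problems. They left open whether the optimal weights, which also depend on the LF predictions, have a closed form. We determine how far their theorem extends. Fix accuracies and class frequencies in $(0,1)$, not all equal to $1/k$. Let a weighting strategy read the whole distribution of LF predictions and run any terminating program built from arithmetic, exponentials, logarithms, and roots of polynomials of degree at most $D$. For fixed $k$ and all large $p$, there is a threshold $N=k^{(1+o(1))p^2}$ such that every strategy with $D<N$ is exactly optimal on a measure zero set, while some strategy with $D=N$ is optimal almost everywhere. An explicit lower bound rules out closed forms as soon as $p\ge4$, or $p\ge5$ if $k=2$.

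## 1 INTRODUCTION

When expert labels are scarce, a dataset can be labeled by pooling cheap and unreliable sources, called labeling functions (LFs). Weighted majority vote (WMV) is a common way to pool them, and it leaves one design choice: the weights. Many popular weighting strategies are short formulas. Others solve an optimization problem. Is the optimization really needed?

An and Dasgupta [2026] give a partial answer under log loss. They fix the LF accuracies and class frequencies, draw the distribution of LF predictions uniformly from those compatible with them, and ask how often a strategy returns the best weights. Their Theorem 6.3 says that nonzero weights chosen without looking at the LF predictions succeed with probability 0, provided $p,k\ge3$ and no LF is too accurate. In contrast, the Balsubramani-Freund (BF) strategy solves a convex program and always succeeds. In their Section 4.2, they pose the closed form of the BF weights as an open question.

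Much lies between these two strategies. One may correct the weights using agreement rates, diagonalize a matrix, run a few Newton steps, or solve BF exactly on sub-ensembles and combine the answers. Such strategies can see all the information that BF sees, so any obstruction to their optimality has to be computational.

We measure a strategy by its *degree*, the largest degree of a polynomial whose root it extracts. Throughout, the accuracies and class frequencies are arbitrary fixed numbers in $(0,1)$, not all equal to $1/k$. Our contributions are the following.

1. For $p\ge4$ ($p\ge5$ if $k=2$), an explicit lower bound on the degree of any strategy that is optimal with positive probability. It implies that the BF weights have no closed form in radicals, exponentials and logarithms.
2. For fixed $k$ and large $p$, an exact threshold. The best probability of being optimal jumps from 0 to 1 at a degree $N=k^{(1+o(1))p^2}$.
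3. For fixed $k$, fixed $\gamma<1$ and large $p$, a proof that finitely many exact optimizations over at most $\gamma p$ weights each almost never reach the optimum.

## 2 RELATED WORK

The BF strategy originates with Balsubramani and Freund [2015], and its log loss version is analyzed by An and Dasgupta [2024]. Explicit weights are known under independence assumptions, as in the One-Coin Dawid-Skene (OCDS) model [Li and Yu, 2014]. Without such assumptions, formulas are known for very small ensembles. For $p=k=2$, the optimality condition is the cubic of Bartlett [1935] for $2\times2\times2$ tables. Brossier and Lafitte [2026] derive formulas for combining three binary classifiers with three weights under the logistic and exponential losses.

In algebraic statistics, the number of complex solutions of the likelihood equations is called the maximum likelihood degree [Catanese et al., 2006]. A large count does not by itself rule out a formula, so one also studies the Galois group. Geiger et al. [2006] show that the estimate for the binary four-cycle model is not solvable by radicals. Hauenstein et al. [2018] compute Galois groups of small models numerically, and Esterov [2019] treats sparse systems with generic coefficients. Our equations have highly structured coefficients, and we fix the accuracies at arbitrary values, so theorems about generic data do not apply.

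Charging an algorithm for the largest root it extracts follows Bannister et al. [2015] and the *Galois width* of Duff [2025]. The principle that exponentials and logarithms do not help to solve algebraic equations is classical [Khovanskii, 2014]. We also borrow two standard methods. One is to count critical points by chambers of an arrangement [Varchenko, 1995]. The other is to identify a symmetric group through 2-transitivity and a transposition [Harris, 1979].

## 3 PRELIMINARIES

### 3.1 OPTIMAL WEIGHTS

We use the setting of An and Dasgupta [2026], with $k\ge2$. A *pattern* $t\in[k]^p$ lists the LF predictions on a datapoint. There are $\tau=k^p$ patterns, and $\alpha\in\Delta_\tau$ is their distribution.

For a class $\ell$, let $a_{t\ell}\in\{0,1\}^{p+k}$ consist of the $p$ indicators $\mathbf 1(t_j=\ell)$ followed by the indicator vector of $\ell$. A joint distribution $\eta$ of patterns and labels has *moments*
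$$m=\sum_{t,\ell}\eta_{t\ell}a_{t\ell}=(b;w),$$
namely the LF accuracies and class frequencies. Call $m$ *admissible* if $b\in(0,1)^p$ and $w$ is a strictly positive distribution. Call it *nontrivial* if it is admissible and differs from $\mathbf 1_{p+k}/k$.

Let $T$ be the polytope of pattern distributions compatible with $m$. All probabilities refer to $\alpha$ drawn uniformly from $T$.

For weights $\theta\in\mathbb R^{p+k}$, write $x=(u;v)=e^\theta$, where $u$ belongs to the LFs and $v$ to the classes. In monomial notation, define
$$Z_t(x)=\sum_\ell x^{a_{t\ell}},\qquad \widehat g_{t\ell}(x)=\frac{x^{a_{t\ell}}}{Z_t(x)},\qquad \mu_t(x)=\sum_\ell \widehat g_{t\ell}(x)\,a_{t\ell}.$$
The WMV prediction is $\widehat g$. Its log loss $\sum_t\alpha_t\log Z_t(e^\theta)-m\cdot\theta$ is convex, so $\theta$ is *optimal* exactly when
$$\sum_t\alpha_t\,(\mu_t(x)-m)=0. \tag{1}$$
Adding a constant to the class weights changes nothing, which leaves $d=p+k-1$ parameters. Equation 1 is homogeneous in $\alpha$, so we also allow unnormalized $\alpha$.

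**Proposition 3.1.** *For admissible $m$, the set $T$ has positive volume, and each interior point of $T$ has unique optimal weights up to that constant. If $p\ge3$ and $m$ is nontrivial, then for almost every $\alpha\in T$ the vectors $\mu_t(x)$ at the optimum span $\mathbb R^{p+k}$.*

The optimal predictions are algebraic functions of $\alpha$. Let $N(m)$ be the degree over $\mathbb C(\alpha)$ of the field they generate.

### 3.2 THE DEGREE OF A STRATEGY

A *formula of degree $D$* is a finite list of instructions. Each produces a complex number, which is one of the following:

- a coordinate of $\alpha$, or a constant;
- a sum, product or quotient of earlier values;
- the exponential of an earlier value, or any logarithm of a nonzero one;
- any root of a nonzero polynomial of degree at most $D$ whose coefficients are earlier values.

**Definition 3.2.** Fix $m$. A weighting strategy *has degree $D$* if there are countably many formulas of degree $D$ such that, for each $\alpha\in T$, the returned weights appear in some evaluation of one of them.

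The constants may depend on $m$ in any way. Countably many formulas accommodate arbitrary branching and stopping rules, and there is no limit on running time.

## 4 EXAMPLES OF LOW DEGREE STRATEGIES

Every strategy that depends only on $m$ has degree 1, including majority vote and OCDS. Radicals of all orders can be written with $\exp$ and $\log$, so every closed form in radicals and elementary functions also has degree 1. The triplet estimates of Fu et al. [2020] are an example.

Degree 1 further includes any finite run of gradient descent, Newton's method or EM for OCDS. It includes ReLU and softmax networks that take $\alpha$ as input. Allowing eigendecompositions of matrices of order $r$ raises the degree to at most $r$. Thus, diagonalizing matrices with a row for every pattern needs degree at most $k^p$.

## 5 HOW OFTEN IS A STRATEGY OF DEGREE $D$ OPTIMAL?

Let $\Theta_k(s)$ be the number of threshold functions on $\{0,\dots,k-1\}^s$. That is, it counts the sign patterns of affine functions that vanish nowhere on this grid. Zuev [1989] for $k=2$, and Irmatov and Kovijanić [1998] for every fixed $k$, prove that
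$$\log_k\Theta_k(s)=(1+o(1))\,s^2. \tag{2}$$

**Theorem 5.1.** *Suppose $k\ge3$ and $p\ge4$, or $k=2$ and $p\ge5$. Let $m$ be nontrivial.*

1. *Every strategy of degree $D<\Theta_k(p-2)/2^{p-1}$ is optimal with probability 0. This range always includes $D\le5$.*
2. *Some strategy of degree $N(m)$ is optimal with probability 1, and $N(m)\le((p+1)k^p)^{p+k-1}$.*
3. *There is a $p_0(k)$, independent of $m$, such that for $p\ge p_0(k)$ every strategy of degree $D<N(m)$ is optimal with probability 0.*

*In particular, for fixed $k$, $N(m)=k^{(1+o(1))p^2}$ uniformly over nontrivial $m$.*

The first part is already strong for small ensembles. Since $\Theta_2(8)>1.75\times10^{13}$ [Muroga et al., 1970], ten binary LFs require a root of degree above $3\times10^{10}$.

Nontriviality is necessary, because $\theta=0$ is always optimal when $m=\mathbf 1/k$. Bartlett's cubic shows that some lower bound on $p$ is necessary too.

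Next, we allow a strategy to call an exact solver on smaller problems. A *block solve of size $r$* takes previously computed weights, moments and a positive pattern distribution. It minimizes the log loss over at most $r$ of the $d$ parameters with the others frozen, whenever a minimizer exists. Running BF on a sub-ensemble is the case where the frozen weights are zero.

**Corollary 5.2.** *Fix $k\ge2$ and $\gamma\in(0,1)$. For all large $p$ and all nontrivial $m$, a degree 1 strategy that may also make finitely many block solves of size $\gamma p$ is optimal with probability 0.*

## 6 WHY IS A LARGE ROOT UNAVOIDABLE?

Let $\Gamma(m)$ be the Galois group over $\mathbb C(\alpha)$ of the optimal $x$, normalized by $v_k=1$. Let $\Gamma_{\rm free}(s)$ be the corresponding group for $s$ LFs when the moments are also indeterminates. A *section* of a group is a quotient of a subgroup. We write $\mathrm{Alt}(n)$ and $\mathrm{Sym}(n)$ for the alternating and symmetric groups.

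The first step turns group theory into a measure zero statement.

**Lemma 6.1.** *Let $p\ge3$ and let $m$ be nontrivial. If $\mathrm{Alt}(n)$ is a section of $\Gamma(m)$ for some $n\ge5$, then every strategy of degree $D<n$ is optimal with probability 0.*

The main difficulty is that $m$ is fixed, and special values might simplify the equations. We get around this at the cost of two LFs.

**Lemma 6.2.** *If $p\ge4$ and $m$ is nontrivial, then $\Gamma_{\rm free}(p-2)$ is a section of $\Gamma(m)$.*

The idea is to send one LF's weight to $+\infty$ and another's to $-\infty$ while their sum stays finite. Where the two agree, they act as a single LF. Where they disagree, the prediction is deterministic, so the masses of those patterns merely shift the moments. Doing this twice frees every moment.

**Lemma 6.3.** *If $s\ge2$, then $\mathrm{Sym}(n)$ is a section of $\Gamma_{\rm free}(s)$ for some $n\ge\Theta_k(s)/2^{s+1}$.*

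Here we magnify the equations near complex weights at which all the $Z_t$ vanish. The $Z_t$ become linear forms, and the chambers they cut out correspond to threshold functions.

**Lemma 6.4.** *For $p$ large enough in terms of $k$, and every nontrivial $m$, the group $\Gamma(m)$ acts 2-transitively on the $N(m)$ conjugates of the optimal prediction.*

A 2-transitive group with such a large section must contain $\mathrm{Alt}(N(m))$, which gives the exact threshold. Full proofs are in the appendix.

## 7 CONCLUSION AND LIMITATIONS

For large ensembles and nontrivial moments, the measure zero theorem of An and Dasgupta [2026] extends to all strategies of degree below $N(m)=k^{(1+o(1))p^2}$, and it fails at degree $N(m)$.

Like theirs, our theorem concerns exact optimality. It does not prevent a convex solver from approximating the optimum. We have not made $p_0(k)$ explicit. Theorem 5.1 also leaves out $p=3$, which their theorem covers for accuracy-only strategies when $k\ge3$, as well as $p=2$ and the case $p=4$, $k=2$. LFs that abstain, and 0-1 loss, are not treated.

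## References

S. An and S. Dasgupta. Convergence Behavior of an Adversarial Weak Supervision Method. *UAI*, 2024.

S. An and S. Dasgupta. When and How Often is Weighted Majority Vote Optimal Under Log Loss? *UAI*, PMLR 337:87–132, 2026.

A. Balsubramani and Y. Freund. Optimally Combining Classifiers Using Unlabeled Data. *COLT*, 2015.

M. Bannister, W. Devanny, D. Eppstein, and M. Goodrich. The Galois Complexity of Graph Drawing. *J. Graph Algorithms Appl.*, 19, 2015.

M. S. Bartlett. Contingency Table Interactions. *Suppl. J. Royal Statistical Society*, 2, 1935.

J.-M. Brossier and O. Lafitte. Analytical Study of the Optimal Combination of Binary Classifiers Based on Classifiers-Induced Partitioning of the Training Set. arXiv:2607.14889, 2026.

F. Catanese, S. Hoşten, A. Khetan, and B. Sturmfels. The Maximum Likelihood Degree. *Amer. J. Math.*, 128, 2006.

T. Duff. A Galois-Theoretic Complexity Measure for Solving Systems of Algebraic Equations. arXiv:2503.17884, 2025.

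A. Esterov. Galois Theory for General Systems of Polynomial Equations. *Compositio Math.*, 155, 2019.

D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian, and C. Ré. Fast and Three-rious: Speeding Up Weak Supervision with Triplet Methods. *ICML*, 2020.

D. Geiger, C. Meek, and B. Sturmfels. On the Toric Algebra of Graphical Models. *Ann. Statist.*, 34, 2006.

J. Harris. Galois Groups of Enumerative Problems. *Duke Math. J.*, 46, 1979.

J. Hauenstein, J. Rodriguez, and F. Sottile. Numerical Computation of Galois Groups. *Found. Comput. Math.*, 18, 2018.

A. A. Irmatov and Ž. D. Kovijanić. On the Asymptotics of the Logarithm of the Number of Threshold Functions of $K$-Valued Logic. *Diskretnaya Matematika*, 10(3):35–56, 1998.

A. Khovanskii. *Topological Galois Theory*. Springer, 2014.

H. Li and B. Yu. Error Rate Bounds and Iterative Weighted Majority Voting for Crowdsourcing. arXiv:1411.4086, 2014.

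A. Maróti. On the Orders of Primitive Groups. *J. Algebra*, 258, 2002.

S. Muroga, T. Tsuboi, and C. Baugh. Enumeration of Threshold Functions of Eight Variables. *IEEE Trans. Computers*, C-19, 1970.

J.-P. Serre. *Local Fields*. Springer, 1979.

A. Varchenko. Critical Points of the Product of Powers of Linear Functions and Families of Bases of Singular Vectors. *Compositio Math.*, 97, 1995.

Yu. A. Zuev. Asymptotics of the Logarithm of the Number of Threshold Functions of the Algebra of Logic. *Soviet Math. Doklady*, 39, 1989.

---

## A APPENDIX OVERVIEW

1. Section B proves Proposition 3.1 and sets up the Galois groups.
2. Sections C, D, E and F prove Lemmas 6.1, 6.2, 6.3 and 6.4, in that order.
3. Section G proves Theorem 5.1 and Corollary 5.2.

For $M\in\mathbb C^{p+k}$, let $|M|$ be the sum of its last $k$ coordinates. Thus $|m|=|\mu_t(x)|=1$. Let $\mathcal H=\{M:|M|=0\}$, which has dimension $d$.

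## B THE OPTIMAL WEIGHTS AS AN ALGEBRAIC FUNCTION

### B.1 PROOF OF PROPOSITION 3.1

Changing $t_j$ from 2 to 1 adds $2e_j$ to $a_{t1}-a_{t2}$. It follows that the differences $a_{t\ell}-a_{t\ell'}$ span $\mathcal H$. So for positive $\alpha$, the loss has positive definite Hessian in the $d$ parameters.

The OCDS joint distribution with moments $m$ is strictly positive, and its conditional label distribution is a WMV [An and Dasgupta, 2026, Appendix C]. Hence Equation 1 is solvable at its pattern marginal $\alpha^{ds}$. By the implicit function theorem it is solvable nearby, so $T$ contains a neighborhood of $\alpha^{ds}$.

Any interior point of $T$ is a proper mixture of $\alpha^{ds}$ and another point of $T$. It is therefore the marginal of a strictly positive $\eta$ with moments $m$. The loss equals $-\sum\eta_{t\ell}\log\widehat g_{t\ell}$, which is coercive in the $d$ parameters. So the optimum exists, is unique, and is analytic in $\alpha$.

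Now let $p\ge3$ and let $m$ be nontrivial. We claim that the optimum has $\theta_j\ne0$ almost surely, for each $j\le p$. Fix a positive marginal for the predictions of the other LFs. If $\theta_j=0$, the remaining weights are the unique optimum for those LFs, so this marginal determines $\widehat g$. The equation $\sum_t\alpha_t\widehat g_{t,t_j}=b_j$ is then an affine condition on the $\alpha$ with that marginal. Its left side is constant only if every $\widehat g_t$ is uniform, in which case Equation 1 forces $m=\mathbf 1/k$. Fubini's theorem gives the claim.

It remains to prove spanning when every $u_j\ne1$. Put
$$C=\sum_tZ_t,\qquad \beta_j=\frac{u_j-1}{u_j+k-1}\ne0,\qquad \omega=\frac{v}{\sum_\ell v_\ell}.$$
These are smooth coordinates on the space of weights. The distribution $P(t)=Z_t/C$ is obtained by drawing $\ell\sim\omega$ and then, independently for each $j$, setting $t_j=i$ with probability $1/k+\beta_j(\mathbf 1(i=\ell)-1/k)$. Hence, for $i\ne j$,
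$$P(t_i=t_j)=\tfrac1k+\left(1-\tfrac1k\right)\beta_i\beta_j,\qquad P(t_j=\ell)=\tfrac1k+\beta_j\left(\omega_\ell-\tfrac1k\right).$$

Suppose $\xi\cdot\mu_t(x)=0$ for all $t$. Then every $Z_t$ has zero derivative when $\theta$ moves in direction $\xi$. So do $C$, the products $\beta_i\beta_j$, and the products $\beta_j(\omega_\ell-1/k)$. As $p\ge3$ and no $\beta_j$ vanishes, so do $\beta$ and $\omega$. Thus $\xi=0$. □

### B.2 FAMILIES OF EQUATIONS

Let $X$ be the set of $x\in(\mathbb C^*)^{p+k}$ with all $Z_t(x)\ne0$, taken modulo scaling of $v$. It has dimension $d$.

Let $\Lambda\subseteq\mathbb C^{p+k}$ be a linear subspace containing a nontrivial moment vector. Assume that $p\ge3$ or that $\Lambda$ is the whole space. Let $X_\Lambda\subseteq X$ be the open set where the $\mu_t(x)$ and $\Lambda$ together span $\mathbb C^{p+k}$. It is nonempty by Proposition 3.1. Define
$$B(p,\Lambda)=\Big\{(\alpha,M)\in\mathbb C^\tau\times\Lambda:\ \sum_t\alpha_t=|M|\Big\},$$
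$$V(p,\Lambda)=\Big\{(x,\alpha,M)\in X_\Lambda\times\mathbb C^\tau\times\Lambda:\ \sum_t\alpha_t\mu_t(x)=M\Big\}.$$

The variety $V$ is a vector bundle over $X_\Lambda$. It is therefore smooth and irreducible, of dimension $\tau+\dim\Lambda-1=\dim B$. It contains a real optimum, which is isolated in its fiber because the Hessian is nonsingular. So the projection $V\to B$ is dominant.

Write $\mathrm{Gal}(V/B)$ for the Galois group of the normal closure of $\mathbb C(V)/\mathbb C(B)$. This is also the monodromy group of the projection [Harris, 1979].

For $\Lambda=\mathbb Cm$, we have $B\cong\mathbb C^\tau$. By Proposition 3.1, the graph of the real optimum lies in $V$ almost everywhere, and by dimension it is Zariski dense in $V$. So $\mathrm{Gal}(V/B)=\Gamma(m)$. For $\Lambda=\mathbb C^{p+k}$, the group is $\Gamma_{\rm free}(p)$.

We compare families using a standard fact.

**Lemma B.1.** *Let $V\dashrightarrow B$ be a dominant rational map between smooth irreducible complex varieties of equal dimension. Suppose it restricts to a dominant map from an irreducible hypersurface $V'$ to a hypersurface $B'$. Then $\mathrm{Gal}(V'/B')$ is a section of $\mathrm{Gal}(V/B)$.*

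*Proof.* The valuation of $\mathbb C(V)$ along $V'$ lies over the valuation of $\mathbb C(B)$ along $B'$. Extend it to the normal closure. The resulting residue field contains $\mathbb C(V')$ and is Galois over $\mathbb C(B')$. Its group is the decomposition group modulo the inertia group [Serre, 1979, Chapter I, §7]. □

## C FROM STRATEGIES TO GROUPS

*Proof of Lemma 6.1.* Suppose a strategy of degree $D<n$ is optimal on a set that is not null. Passing to unnormalized $\alpha$ gives a set $S\subset\mathbb R^\tau$ of positive outer measure. By countability, we may assume that one formula produces the optimal $x$ on $S$, at fixed positions in its list.

**Making the formula holomorphic.** After shrinking $S$, we may assume that it lies in a polydisc $U\subset\mathbb C^\tau$ and that each computed value agrees on $S$ with a holomorphic function on $U$.

To see this, proceed one instruction at a time. Away from the zero set of a nonzero holomorphic function, all possible values of the next instruction are given locally by countably many holomorphic branches. That zero set meets $\mathbb R^\tau$ in a null set. Cover its complement by countably many polydiscs, and keep a polydisc and a branch that are used on a set of positive outer measure.

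The resulting holomorphic function $x(\alpha)$ satisfies Equation 1 on $S$, hence on $U$. By Proposition 3.1 it lies generically in $X_{\mathbb Cm}$. So its graph is Zariski dense in $V(p,\mathbb Cm)$. The normal closure $L$ of $\mathbb C(\alpha,x)$ over $K_0=\mathbb C(\alpha)$ therefore has group $\Gamma=\Gamma(m)$.

**A tower of fields.** Obtain $K_i$ from $K_{i-1}$ by adjoining the $i$th value $f$. At a root instruction, adjoin all the roots. Each $K_i$ is closed under the partial derivatives $\partial=\partial/\partial\alpha_t$.

Suppose $f$ is a logarithm or an exponential, and is algebraic of degree $e$ over $K_{i-1}$.

- If $f$ is a logarithm, then $\partial f\in K_{i-1}$. So $f-\mathrm{Tr}(f)/e$ has zero derivatives, and $f\in K_{i-1}$.
- If $f$ is an exponential, then $\partial f/f\in K_{i-1}$. So $f^e/\mathrm{Norm}(f)$ has zero derivatives, and $f^e\in K_{i-1}$.

Thus each step is purely transcendental, cyclic, or Galois with group inside $\mathrm{Sym}(D)$.

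**The group.** Call a finite group *small* if $\mathrm{Alt}(n)$ is not a section of it. Since $\mathrm{Alt}(n)$ is simple, small groups are closed under subgroups, quotients and extensions. Cyclic groups and $\mathrm{Sym}(D)$ are small. So each subgroup $\Gamma_i=\mathrm{Gal}(LK_i/K_i)$ of $\Gamma$ is normal in $\Gamma_{i-1}$, with small quotient.

Let $\Gamma^\circ$ be the least normal subgroup of $\Gamma$ with small quotient. It has no nontrivial small quotient, because $(\Gamma^\circ)^\circ$ is also normal in $\Gamma$ with small quotient. By induction, $\Gamma^\circ\subseteq\Gamma_i$ for all $i$.

The last field contains $x$, so $\Gamma^\circ$ fixes $x$. Being normal, it fixes all conjugates of $x$ and is trivial. Hence $\Gamma$ is small, a contradiction. □

## D FREEING THE MOMENTS BY MERGING LFS

*Proof of Lemma 6.2.* We describe one merging step for a family $V(p,\Lambda)$ and then apply it twice.

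Substitute $u_1=1/\epsilon$ and $u_2=\epsilon\bar u$. Regard $\bar x=(\bar u,u_3,\dots,u_p;v)$ as weights for $p-1$ LFs. There are two kinds of patterns.

- If $t_1=t_2$, then $\mu_t(x)$ does not depend on $\epsilon$. It is the corresponding vector for $\bar x$, with its first coordinate repeated.
- If $t_1\ne t_2$, then $\mu_t(x)$ is regular at $\epsilon=0$, with value $a_{t,t_1}$.

The vectors $a_{t,t_1}$ with $t_1\ne t_2$ span
$$E=\{M:\ M_2=0,\ M_1=|M|\}.$$
At $\epsilon=0$, the equations become
$$\sum_{t:\,t_1=t_2}\alpha_t\mu_t=\widetilde M,\qquad \widetilde M:=M-\sum_{t:\,t_1\ne t_2}\alpha_ta_{t,t_1}.$$

Let $\Lambda'$ be the space $\{\widetilde M\in\Lambda+E:\widetilde M_1=\widetilde M_2\}$ with its second coordinate deleted. Suppose that $(p-1,\Lambda')$ meets the assumptions of Section B.2.

For $\bar x\in X_{\Lambda'}$, the limiting vectors $\mu_t$ and $\Lambda$ span $\mathbb C^{p+k}$. Indeed, their span contains the hyperplane $M_1=M_2$, and it contains $E$, which is not inside that hyperplane. So the vector bundle $V(p,\Lambda)$ extends across $\epsilon=0$ over these $\bar x$. Let $V'$ be its part over $\epsilon=0$.

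The hypersurface $V'$ maps into the hyperplane $B'=\{\widetilde M_1=\widetilde M_2\}$ of $B(p,\Lambda)$. The linear map
$$B'\to B(p-1,\Lambda'),\qquad(\alpha,M)\mapsto\big((\alpha_t)_{t_1=t_2},\widetilde M\big)$$
is onto, by the definitions of $E$ and $\Lambda'$. Hence $V'\to B'$ is the product of $V(p-1,\Lambda')\to B(p-1,\Lambda')$ with the identity on a vector space. By Lemma B.1, the group for $(p-1,\Lambda')$ is a section of the group for $(p,\Lambda)$.

Now start from $\Lambda=\mathbb Cm$. A vector in $\lambda m+E$ has $\widetilde M_2=\lambda b_2$ and $|\widetilde M|-\widetilde M_1=\lambda(1-b_1)$. Therefore
$$\Lambda'=\{M:\ M_1=b'|M|\},\qquad b'=\frac{b_2}{1-b_1+b_2}\in(0,1).$$
This hyperplane contains nontrivial moment vectors and $p-1\ge3$, so the first step is valid.

In the second step, the new space $E$ is not contained in $\Lambda'$, because $b'\ne1$. So $\Lambda'+E$ is the whole space, and we arrive at the free family for $p-2$ LFs. □

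## E FROM FREE MOMENTS TO THRESHOLD FUNCTIONS

In this section there are $s\ge2$ LFs and $\tau=k^s$. Put $z_t=(1,t_1-1,\dots,t_s-1)$. For $y\in\mathbb C^{s+1}$ with all $z_t\cdot y\ne0$, define
$$\pi(\alpha,y)=(\alpha,G),\qquad G=\sum_t\frac{\alpha_tz_t}{z_t\cdot y},\qquad H=-\frac{\partial G}{\partial y}=\sum_t\frac{\alpha_tz_tz_t^\top}{(z_t\cdot y)^2}.$$

**Lemma E.1.** *The map $\pi$ is dominant, its degree $n$ is at least $\Theta_k(s)/2^{s+1}$, and its Galois group is $\mathrm{Sym}(n)$.*

*Proof.* **Degree.** The real hyperplanes $z_t^\perp$ cut out $\Theta_k(s)$ chambers. Choose a basis $\{z_t\}_{t\in I}$. At least $\Theta_k(s)/2^{s+1}$ chambers share one sign vector $\sigma$ on $I$.

Take $\alpha>0$ and $G=\sum_{t\in I}\sigma_tz_t$. On each of those chambers, $G\cdot y=\sum_{t\in I}|z_t\cdot y|$ agrees with a norm. So $\sum_t\alpha_t\log|z_t\cdot y|-G\cdot y$ tends to $-\infty$ at the boundary and at infinity. Its maximizer is a preimage of $(\alpha,G)$ at which $H$ is positive definite. Such preimages persist under perturbation, which proves dominance and the bound on $n$.

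**2-transitivity.** Two points $y\ne y'$ have the same image exactly when
$$\sum_t\alpha_t\,\frac{z_t\cdot(y'-y)}{(z_t\cdot y)(z_t\cdot y')}\,z_t=0.$$
A subspace of codimension $r$ contains at most $\tau/k^r$ of the $z_t$. So at least $\tau(1-1/k)$ of them are not orthogonal to $y'-y$.

These vectors span $\mathbb C^{s+1}$ unless $k=2$ and exactly half of the $z_t$ are orthogonal to $y'-y$. In that exceptional case they span at least a hyperplane, and $y'-y$ lies on one of finitely many lines. The exceptional triples $(y,y',\alpha)$ then have dimension at most
$$(s+2)+(\tau-s)<\tau+s+1,$$
so they do not dominate the target. The other triples form a vector bundle over an open set of pairs $(y,y')$, and this bundle is irreducible. Hence the group is 2-transitive.

**Properness.** We claim that $\pi$ is proper away from two finite collections of hyperplanes:

- those where $G$ lies in a hyperplane spanned by some of the $z_t$;
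- those where a nonempty subset of the $\alpha_t$ sums to zero.

Take a sequence whose images converge to a point outside these hyperplanes. We may assume that each $|z_t\cdot y|$ converges in $[0,\infty]$. If some limit is infinite, the $z_t$ with finite limits span a proper subspace containing the limit of $G$, which is excluded.

So we may assume $y\to y^\infty$. Taking the limit of $G\cdot(y-y^\infty)$ shows that the limiting $\alpha_t$ with $z_t\cdot y^\infty=0$ sum to zero. Thus there are no such $t$, which proves the claim.

**A transposition.** The grid points $0,e_1,\dots,e_s,\mathbf 1$ give $s+2$ vectors $z_t$ with a unique linear relation $\sum\lambda_tz_t=0$, up to scale. All its coefficients are nonzero. Set $\lambda_t=0$ for the other patterns.

Choose $\xi$ with all $z_t\cdot\xi\ne0$. Then choose $y$ with
$$\sum_t\lambda_t\frac{(z_t\cdot\xi)^2}{z_t\cdot y}\ne0,$$
which is possible because the terms have distinct poles. Set $\alpha_t=\lambda_t(z_t\cdot y)^2/(z_t\cdot\xi)$.

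Then $H\zeta=\sum_t\lambda_tz_t\,(z_t\cdot\zeta)/(z_t\cdot\xi)$, so $\ker H=\mathbb C\xi$. Also, $\xi\cdot\partial_\xi^2G$ is twice the displayed sum and is nonzero. Since $H$ is symmetric, this point is a *fold*: in suitable local coordinates, $\pi$ squares one coordinate and fixes the rest.

Let $R$ be the component of $\{\det H=0\}$ through the fold. Let $W$ be the closure of $\pi(R)$, which is a hypersurface. Wherever $H\xi=0$, the covector
$$\xi\cdot dG-\sum_t\frac{z_t\cdot\xi}{z_t\cdot y}\,d\alpha_t \tag{3}$$
annihilates the image of $d\pi$. By generic smoothness, at any critical point above a general point of $W$, that image contains the tangent space of $W$. So (3) is the conormal of $W$, up to scale.

At a general point of $R$, all $z_t\cdot\xi$ are nonzero. The conormal then determines $\xi$ up to scale, and hence determines $y$. So a general point of $W$ has only one critical preimage, and it is a fold.

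The conormal involves both $dG$ and $d\alpha$, so $W$ is none of the hyperplanes above. Thus $\pi$ is proper near a general point of $W$, and a small loop around $W$ acts as a transposition. A 2-transitive group containing a transposition is symmetric. □

*Proof of Lemma 6.3.* The free family is the map $(\alpha,x)\mapsto(\alpha,M_1,\dots,M_{s+k-1})$. Adjoin a variable $\epsilon$ to its source and target, which does not change the group. On the target, use the coordinates $\alpha$, $\epsilon$ and $\epsilon M_i$. On the source, normalize $v_2-v_1=1$ and substitute
$$u_j=1+\epsilon y_j,\qquad v=c+\frac{\epsilon y_0}{k}\mathbf 1,\qquad\text{where }\sum_\ell c_\ell=0,\quad c_2-c_1=1.$$
Both changes of coordinates are birational.

Now $Z_t=\epsilon L_t+O(\epsilon^2)$, where $L_t=y_0+\sum_jy_jc_{t_j}$. So $\epsilon\widehat g_{t\ell}\to c_\ell/L_t$. The map therefore extends to $\epsilon=0$, where
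$$\epsilon M_j=G_j:=\sum_t\frac{\alpha_tc_{t_j}}{L_t},\qquad \epsilon M_{s+\ell}=c_\ell G_0,\qquad G_0:=\sum_t\frac{\alpha_t}{L_t}.$$
The products $c_\ell G_0$ for $\ell<k$ determine $(c,G_0)$ birationally. So the restricted map is $(\alpha,c,y)\mapsto(\alpha,c,G)$.

Next fix the $k-2$ free coordinates of $c$, one at a time, at $c_\ell=\ell-(k+1)/2$. The result is $\pi$, up to linear changes of $y$ and $G$. All the intermediate maps are dominant, since $\pi$ has a point where $H$ is nonsingular. Lemma B.1 at each step, followed by Lemma E.1, completes the proof. □

## F TWO-TRANSITIVITY AT FIXED MOMENTS

Call a function of $t$ a *product* if it has the form $\prod_j\phi_j(t_j)$ with nowhere zero factors. Call it *additive* if it has the form $\sum_j\psi_j(t_j)$.

**Lemma F.1.** *Suppose $\sum_{i=1}^q\chi_if_i=0$ on $[k]^p$, where the $\chi_i$ are products and the $f_i$ are additive. Suppose also that, for each $i>1$, the factors of $\chi_1$ and $\chi_i$ are non-proportional in at least $2q$ coordinates. Then $f_1=0$.*

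*Proof.* Fix a coordinate $j_0$. For each $i>1$, select two coordinates where the factors are non-proportional, keeping all selections distinct and different from $j_0$. In each selected coordinate, apply a linear functional that kills the factor of $\chi_i$ but not that of $\chi_1$.

This kills $\chi_if_i$, since each summand of $f_i$ alters only one coordinate. What remains of the identity shows that $f_1$ does not depend on $t_{j_0}$. As $j_0$ was arbitrary, $f_1$ is constant. The same operation then shows that the constant is zero. □

We also use a simple count. A product that is not identically 1 differs from 1 on at least $\tau/k$ patterns. Indeed, either it is constant, or it is nonconstant along every line in some coordinate direction.

*Proof of Lemma 6.4.* Assume $p\ge4k^2$. Let $x,x'$ be conjugates of the optimum over $\mathbb C(\alpha)$ that give different predictions. Each has $d$ algebraically independent coordinates over $\mathbb C$, because $V(p,\mathbb Cm)$ dominates $X$.

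Let $F=\mathbb C(x,x')$ have transcendence degree $2d-\delta$. Let the vectors $(\mu_t(x)-m,\ \mu_t(x')-m)$ have rank $2d-r$ over $F$. Equation 1 for $x$ and $x'$ imposes $2d-r$ independent linear conditions on $\alpha$ over $F$. So $\tau\le(2d-\delta)+\tau-(2d-r)$, that is,
$$\delta\le r. \tag{4}$$

It suffices to prove $r=0$. In that case $\delta=0$, and $(x,x',\alpha)$ is the generic point of a single vector bundle over an open subset of $X\times X$. Any two such pairs are then conjugate over $\mathbb C(\alpha)$, which is 2-transitivity.

**The relations.** The number $r$ is the dimension of the space of $(\xi,\xi')$ with $\xi\cdot m=\xi'\cdot m=0$ and $\xi\cdot\mu_t(x)+\xi'\cdot\mu_t(x')=0$ for all $t$. Clearing denominators gives
$$\sum_{\ell,\ell'}x^{a_{t\ell}}(x')^{a_{t\ell'}}f_{\ell\ell'}(t)=0,\qquad f_{\ell\ell'}(t)=\xi\cdot a_{t\ell}+\xi'\cdot a_{t\ell'}. \tag{5}$$
This has the form of Lemma F.1 with $q=k^2$.

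Suppose that distinct terms $(\ell,\ell')$ and $(i,i')$ have proportional factors in coordinate $j$. The ratio of these factors is the vector $(u_j^{P_h}(u_j')^{Q_h})_{h\in[k]}$, where $P=e_\ell-e_i$ and $Q=e_{\ell'}-e_{i'}$. Its entries are equal and multiply to 1, so they are roots of unity. Since $u_j$ and $u'_j$ are transcendental, $P$ and $Q$ have the same support. This leaves two possibilities.

- $Q=P$. Both terms are diagonal ($\ell=\ell'$ and $i=i'$), and $u_ju_j'$ is a root of unity.
- $Q=-P$. The terms are $(\ell,\ell')$ and $(\ell',\ell)$, and $u_j/u_j'$ is a root of unity.

Let $J_+$ and $J_-$ be the sets of $j$ for which $u_ju'_j$, respectively $u_j/u'_j$, is a root of unity. They are disjoint, and $\delta\ge\max(\#J_+,\#J_-)$. Lemma F.1 shows that the diagonal $f_{\ell\ell}$ vanish if $\#J_+\le p-2k^2$. It shows that the off-diagonal $f_{\ell\ell'}$ vanish if $\#J_-\le p-2k^2$.

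**Case 1: $\#J_-\le p-2k^2$.** The off-diagonal functions vanish. If $k\ge3$, or if the diagonal functions vanish too, then $\xi$ is orthogonal to every $a_{t\ell}-a_{ti}$. It is thus orthogonal to both $\mathcal H$ and $m$, so $\xi=0$. Likewise $\xi'=0$, and $r=0$.

The remaining possibility is $k=2$ and $\delta\ge\#J_+>p-8$. Here $f_{12}=f_{21}=0$ determines $\xi'$ from $\xi$, and (5) becomes
$$\big((xx')^{a_{t1}}-(xx')^{a_{t2}}\big)\ \xi\cdot(a_{t1}-a_{t2})=0.$$
If the first factor were identically zero, then $x'$ would swap the two class probabilities of $x$. This would give $\mu_t(x)+\mu_t(x')=\mathbf 1$, and hence $m=\mathbf 1/2$, which is excluded.

So the first factor is nonzero on at least half of the patterns. The vectors $a_{t1}-a_{t2}=(\pm1,\dots,\pm1,1,-1)$ for those patterns span at least $p=d-1$ dimensions. Thus $r\le1<\delta$, contradicting (4).

**Case 2: $\#J_->p-2k^2$.** Now $\#J_+<2k^2\le p-2k^2$, so the diagonal functions vanish and $\xi'=-\xi$. Therefore $r=d-\rho$, where $\rho$ is the dimension of the span of the vectors $\mu_t(x)-\mu_t(x')$. By (4), $\rho<2k^2+k$. We show that this is impossible for large $p$.

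Let $h_t=\widehat g_t(x)-\widehat g_t(x')\in F^k$. Since the predictions differ, some product $(x/x')^{a_{t\ell}-a_{t\ell'}}$ is not identically 1. Hence $h_t\ne0$ for at least $k^{p-1}$ patterns. For these patterns $h_t$ is nonconstant, as its entries sum to zero.

The first $p$ coordinates of $\mu_t(x)-\mu_t(x')$ are $h_t(t_1),\dots,h_t(t_p)$. Partition $[p]$ according to which of them are equal. Within a space of dimension $\rho$, such a partition is determined by at most $\rho$ of its equalities. So at most $p^{2\rho}$ partitions occur.

Each partition has at most $k$ blocks. When $h_t$ is nonconstant, $t$ takes values in a proper subset of $[k]$ on each block. So each partition comes from at most $2^{k^2}(k-1)^p$ of these patterns. Altogether,
$$k^{p-1}\le p^{2(2k^2+k)}\,2^{k^2}(k-1)^p,$$
which fails once $p$ is large in terms of $k$. □

## G PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

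*Proof of Theorem 5.1.* **Part 1.** By Lemmas 6.2 and 6.3, $\mathrm{Alt}(n)$ is a section of $\Gamma(m)$ for some $n\ge\Theta_k(p-2)/2^{p-1}$. To apply Lemma 6.1, we check that this bound exceeds 5.

Represent a threshold function in $s$ variables by generic coefficients, and sweep the coefficient of a new variable across $\mathbb R$. The signs change at $(k-1)k^s$ distinct values. Hence
$$\Theta_k(s+1)\ge\big((k-1)k^s+1\big)\,\Theta_k(s),$$
and $\Theta_k(s)/2^{s+1}$ is nondecreasing in $s$. For $k\ge3$, starting from $\Theta_k(1)=2k$ gives $\Theta_k(2)/8\ge42/8>5$. For $k=2$, the classical count $\Theta_2(3)=104$ gives $104/16>5$.

**Part 2.** Set $v_k=1$ and clear denominators in the first $d$ coordinates of Equation 1. This gives $d$ polynomial equations of degree at most $(p+1)\tau$. The optimum and all its conjugates are nonsingular solutions, so Bézout's theorem gives $N(m)\le((p+1)\tau)^d$.

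Choose a primitive element for the field generated by the optimal predictions. Outside a null set, it is a root of a polynomial of degree $N(m)$ whose coefficients are rational in $\alpha$. The predictions are rational in this root and $\alpha$, and the weights are linear in the log odds. The correct root can be recognized by testing positivity and Equation 1. Returning $\theta=0$ on the null set gives the required strategy.

Parts 1 and 2 imply $N(m)\ge\Theta_k(p-2)/2^{p-1}$. With Equation 2, this gives $N(m)=k^{(1+o(1))p^2}$ uniformly in $m$.

**Part 3.** Write $N=N(m)$. Let $\overline\Gamma$ be the permutation group that $\Gamma(m)$ induces on the $N$ conjugate predictions.

By the first observation of Section B.1, each $u_j^2$ is a ratio of predicted odds. Also, $v$ is rational in $u$ and the odds. So $x$ is obtained from the predictions by adjoining square roots, and the kernel of $\Gamma(m)\to\overline\Gamma$ is abelian. The group $\mathrm{Alt}(n)$ from Part 1 is therefore a section of $\overline\Gamma$, and $\#\overline\Gamma\ge n!/2$.

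For large $p$, Lemma 6.4 shows that $\overline\Gamma$ is primitive. Maróti [2002, Corollary 1.1] proves that a primitive group of degree $N$ not containing $\mathrm{Alt}(N)$ has order less than $50N^{\sqrt N}$. Our bounds give $n\ge N^{1-o(1)}$ uniformly in $m$, so $n!/2>50N^{\sqrt N}$ for large $p$. Hence $\overline\Gamma\supseteq\mathrm{Alt}(N)$, and Lemma 6.1 applies with $N$ in place of $n$. □

*Proof of Corollary 5.2.* The exponentiated output of a block solve is a nonsingular solution of a square system of at most $\gamma p$ polynomial equations, each of degree at most $(p+1)\tau$. The coefficients lie in the field generated over $\mathbb Q$ by the supplied pattern masses, moments and exponentiated frozen weights.

By Bézout's theorem, each coordinate of this solution has degree at most
$$D_0=\big\lceil((p+1)\tau)^{\gamma p}\big\rceil=k^{(\gamma+o(1))p^2}$$
over that field. Its minimal polynomial is given by one of countably many lists of rational expressions in the supplied values. So the whole strategy has degree $D_0$ in the sense of Definition 3.2.

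By Equation 2, $D_0<\Theta_k(p-2)/2^{p-1}$ for large $p$, and Part 1 of Theorem 5.1 applies. □
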